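# A Short Proof of Soundness and Completeness for a Corrected SpeCS Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver SpeCS reduces SPARQL query containment and subsumption to first-order validity. Spasić and Vujošević Janičić derive the soundness and completeness of this reduction from twenty lemmas. We give a proof from three. Their statement is false if read literally, so we first correct it: validity is taken modulo finitely many universal axioms describing RDF, and two corner cases are repaired. A counterexample justifies each change. We then prove the corrected statement for their whole conjunctive fragment, including negation, named graphs and the built-ins `isliteral` and `datatype`, and we allow projection in both queries. As in their work, the semantics is set-based and graphs may be infinite. A modified test covers `union`, `optional` and subqueries.

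## 1. Introduction

SPARQL is the standard language for querying RDF data [3, 4]. An optimizer that rewrites a query often needs to know whether, on every dataset, all answers of one query are answers of another. This is *query containment*. *Subsumption* asks only that every answer of the first query extend to an answer of the second. For example, `select ?x {?x :p ?y . ?y :q ?z}` is contained in `select ?x {?x :p ?y}`. It is subsumed by `select ?x ?y {?x :p ?y}` without being contained in it.

A containment test is *sound* if it accepts only contained pairs, and *complete* if it accepts all of them. We study these properties for a procedure and make no claim about its implementation.

Existing tests use the μ-calculus [5] or algebraic representations of graph patterns [6]. The solver SpeCS [2] uses first-order logic (FOL), whose close relation to SPARQL is well known [7, 8]. Its correctness theorem is due to Spasić and Vujošević Janičić [1, Theorems 4.11–4.14], and theirs is the only proof we know. It pairs each SPARQL mapping with a partial valuation having a corresponding domain. Much of the work consists of splitting, merging and restricting these pairs, over twenty lemmas and eight structural inductions.

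In this paper we use total valuations and one invariant:

> A valuation satisfies the translation of a pattern exactly when it extends a solution of that pattern.

The case of a join is then immediate. One consequence of the invariant handles every quantifier in the reduction, whether it comes from negation, projection or a subquery. Containment becomes a special case of subsumption, and the assumption of [1] that the containing query has no projection is not needed.

The theorem cannot be proved exactly as printed. Completeness fails because an arbitrary structure need not describe RDF data, and soundness fails in two corner cases (Section 3.4). We prove it with these defects repaired and with no restriction added to the queries. For joins of triple patterns we also obtain the printed statement unchanged.

The ingredients are classical. Representing a relation by the total valuations that extend its tuples is due to Imieliński and Lipski [9]. Unique-name axioms go back to Reiter [10]. Arenas and Ugarte [8] combine a translation of SPARQL into FOL with a description of the structures that represent RDF graphs. The plan of renaming a countable model into a dataset is that of [1]. Our contribution is the shorter argument and the corrected statement.

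**Overview of the paper.** Section 2 fixes the language and its semantics. Section 3 gives the reduction and explains the corrections. Section 4 proves soundness and completeness. Section 5 treats non-conjunctive queries, and Section 6 concludes.

## 2. SPARQL and Query Containment Problem

Let $V$, $I$, $B$, $L$ be disjoint countably infinite sets of query variables, IRIs, blank nodes and literals. Juxtaposition denotes union, as in $IB=I\cup B$. Each literal $\ell$ has a datatype $dt(\ell)\in I$. Each IRI $i$ is the datatype of infinitely many literals, such as those with suffix `^^i`. We add an error value $err$ and put $dt(t)=err$ for $t\in IB\cup\{err\}$.

**Definition 2.1 (Dataset).** A *graph* is a finite or infinite subset of $IB\times I\times IBL$. A *dataset* $\mathbb D$ consists of a default graph $G_d$ and a graph $G_i$ for each $i$ in a finite set $names(\mathbb D)\subseteq I$. These graphs share no blank nodes. For any other IRI $i$ we put $G_i=\varnothing$.

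### 2.1. SPARQL Syntax

*Expressions* $E$, *conditions* $R$ and *patterns* $P$ are given by

```
E ::= x | c | datatype(E)
R ::= E = E | isliteral(E) | !R | R && R | R || R | (R)
P ::= s p o | P . P | {P} | graph i {P} | graph x {P}
    | P filter R | P diff P | P minus P
```

Here $x\in V$, $c\in IL$, $i\in I$ and $(s,p,o)\in VIB\times VI\times VIBL$. This is the *conjunctive* fragment of [1], with all the built-ins that are given a semantics there. A blank node in a pattern acts as a variable that cannot be selected, so *variable* will mean an element of $VB$.

**Definition 2.2 (Function $var$).** The set $var(P)$ consists of the variables occurring in $P$ outside filter conditions and outside right operands of `diff` and `minus`.

As in [1], a pattern $P$ `filter` $R$ is allowed only if all variables of $R$ lie in $var(P)$.

**Definition 2.3 (Query).** A *query* consists of a pattern $P$, a finite set $dv\subseteq V$ of selected variables, and possibly some *dataset clauses* `from i` and `from named i`. For `select *` we take $dv=var(P)\cap V$. The set of *relevant variables* is $rv=var(P)\cap dv$.

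### 2.2. SPARQL Semantics

A *mapping* is a partial function from $VB$ to $IBL$. Two partial functions are *compatible* if they agree wherever both are defined. We write $\mu|_X$ for the restriction of $\mu$ to $X\cap dom(\mu)$.

Under a mapping $\mu$, an IRI or literal denotes itself, an unbound variable denotes $err$, and `datatype` denotes $dt$. The condition $E_1=E_2$ holds if the two values are equal and are not $err$. The condition `isliteral`$(E)$ holds if the value lies in $L$. Following [1], the connectives are two-valued.

A *context* $\kappa$ identifies the graph being matched. It is either the symbol $d$, for the default graph, or a finite set of IRIs, in which case $G_\kappa=\bigcup_{i\in\kappa}G_i$. A query has an initial context $\kappa_0$ and a set $I_n$ of visible graph names. If it has no dataset clause, then $\kappa_0=d$ and $I_n=names(\mathbb D)$. Otherwise $\kappa_0$ is the set of its `from` IRIs and $I_n$ is the set of its `from named` IRIs.

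**Definition 2.4 (Solutions and answers).** Given a query and a dataset, the set $[\![P]\!]_\kappa$ of *solutions* of a pattern is defined by

$$
\begin{aligned}
[\![s\ p\ o]\!]_\kappa&=\{\mu: dom(\mu)=var(s\ p\ o),\ (\mu s,\mu p,\mu o)\in G_\kappa\},\\
[\![P_1\,.\,P_2]\!]_\kappa&=\{\mu_1\cup\mu_2:\mu_1\in[\![P_1]\!]_\kappa,\ \mu_2\in[\![P_2]\!]_\kappa\text{ compatible}\},\\
[\![\{P_1\}]\!]_\kappa&=[\![P_1]\!]_\kappa,\\
[\![\texttt{graph}\ i\ \{P_1\}]\!]_\kappa&=[\![P_1]\!]_{\{i\}}\text{ if }i\in I_n,\text{ and }\varnothing\text{ otherwise},\\
[\![\texttt{graph}\ x\ \{P_1\}]\!]_\kappa&=\{\mu\cup\{x\mapsto i\}: i\in I_n,\ \mu\in[\![P_1]\!]_{\{i\}}\text{ compatible with }\{x\mapsto i\}\},\\
[\![P_1\ \texttt{filter}\ R]\!]_\kappa&=\{\mu\in[\![P_1]\!]_\kappa: R\text{ holds under }\mu\},\\
[\![P_1\ \texttt{diff}\ P_2]\!]_\kappa&=\{\mu\in[\![P_1]\!]_\kappa:\text{no }\mu'\in[\![P_2]\!]_\kappa\text{ is compatible with }\mu\}.
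\end{aligned}
$$

The rule for `minus` is that for `diff`, except that it ignores those $\mu'$ whose domain is disjoint from $dom(\mu)$. The *answers* of a query with pattern $P$ are the mappings $\mu|_{dv}$ with $\mu\in[\![P]\!]_{\kappa_0}$.

Triple patterns have the following property, and each rule preserves it.

**(D)** *Every solution of $P$ has domain $var(P)$, and each of its values occurs in a triple of the dataset or lies in $I_n$.*

In particular, every answer of a query has domain $rv$.

### 2.3. Containment, Subsumption and Satisfiability

**Definition 2.5 (Relations between queries).** The query $Q_1$ is *contained* in $Q_2$, written $Q_1\sqsubseteq Q_2$, if on every dataset each answer of $Q_1$ is an answer of $Q_2$. It is *subsumed* by $Q_2$, written $Q_1\mathrel{\dot\sqsubseteq}Q_2$, if on every dataset each answer of $Q_1$ extends to an answer of $Q_2$. A query is *satisfiable* if it has an answer on some dataset.

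Write $rv_k$ for the relevant variables of $Q_k$. By (D), containment and subsumption coincide when $rv_1=rv_2$.

## 3. Modeling the Containment Problem of Conjunctive Queries

Fix queries $Q_1$ and $Q_2$. The translation of `graph` refers to $I_n$, so we also need a finite set $N$ of graph names.

- Suppose every query that uses `graph` has a dataset clause. Then $N$ is the set of IRIs in the dataset clauses of the two queries. Deleting graphs and adding empty ones gives any dataset exactly these names without changing any answer.
- Otherwise the formulas of [1] themselves depend on $names(\mathbb D)$. Then $N$ ranges over all finite sets of IRIs, and validity below means validity for every $N$.

In both cases it suffices to consider datasets with $names(\mathbb D)=N$, and we do so from now on.

### 3.1. Theory Signature and Axioms

The finite set $\mathcal C$ of constants consists of $err$, the members of $N$, the IRIs and literals of the queries, and the datatypes of those literals. It is closed under $dt$. The signature also has equality, a unary function $datatype$, a unary predicate $isliteral$, a ternary predicate $\beta_d$ and a quaternary predicate $\beta_n$. The elements of $VB$ serve as first-order variables.

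**Definition 3.1 (Theory $\mathcal T$).** The axioms of $\mathcal T$ are the universal closures of the following formulas.

- **(A1)** $c\ne c'$ for distinct $c,c'\in\mathcal C$, and $datatype(c)=dt(c)$ for $c\in\mathcal C$.
- **(A2)** $isliteral(x)\Leftrightarrow datatype(x)\ne err$, and $\neg isliteral(datatype(x))$.
- **(A3)** $\big(\beta_d(s,p,o)\vee\beta_n(s,p,o,g)\big)\Rightarrow\big(\neg isliteral(s)\wedge\neg isliteral(p)\wedge s\ne err\wedge p\ne err\wedge o\ne err\big)$.
- **(A4)** $\beta_n(s,p,o,g)\Rightarrow\bigvee_{i\in N}g=i$.

An empty disjunction is $\bot$. A sentence is *$\mathcal T$-valid* if it holds in all models of $\mathcal T$, and *logically valid* if it holds in all structures.

### 3.2. Transforming Queries into Formulas

Let $fv(\varphi)$ be the set of free variables of $\varphi$. For a set $X$ of variables, let $\pi_X\varphi$ be the result of existentially quantifying the variables in $fv(\varphi)\setminus X$.

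**Definition 3.2 (Function $\sigma$).** For a condition $R$, the formula $\sigma(R)$ is $R$ read as a first-order formula, with one exception. If both sides of $E_1=E_2$ begin with `datatype`, this atom becomes $E_1=E_2\wedge E_1\ne err$. For patterns, abbreviating $\sigma^\kappa(P_k)$ to $\sigma_k$, put

$$
\begin{aligned}
\sigma^\kappa(s\ p\ o)&=\beta_d(s,p,o)\text{ if }\kappa=d,\text{ and }\textstyle\bigvee_{i\in\kappa}\beta_n(s,p,o,i)\text{ otherwise},\\
\sigma^\kappa(P_1\,.\,P_2)&=\sigma_1\wedge\sigma_2,\\
\sigma^\kappa(\{P_1\})&=\sigma_1,\\
\sigma^\kappa(\texttt{graph}\ i\ \{P_1\})&=\sigma^{\{i\}}(P_1)\text{ if }i\in I_n,\text{ and }\bot\text{ otherwise},\\
\sigma^\kappa(\texttt{graph}\ x\ \{P_1\})&=\textstyle\bigvee_{i\in I_n}\big(\sigma^{\{i\}}(P_1)\wedge x=i\big),\\
\sigma^\kappa(P_1\ \texttt{filter}\ R)&=\sigma_1\wedge\sigma(R),\\
\sigma^\kappa(P_1\ \texttt{diff}\ P_2)&=\sigma_1\wedge\neg\pi_{fv(\sigma_1)}\sigma_2.
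\end{aligned}
$$

The pattern $P_1$ `minus` $P_2$ is translated as $P_1$ if $var(P_1)\cap var(P_2)=\varnothing$, and as $P_1$ `diff` $P_2$ otherwise. For a query $Q$ with pattern $P$, put $\sigma(Q)=\sigma^{\kappa_0}(P)$.

Each clause preserves the inclusion $fv(\sigma^\kappa(P))\subseteq var(P)$. The inclusion can be strict, because $\bot$ has no variables.

### 3.3. Modeling the Containment Relation

**Definition 3.3 (Formulas $\Theta$ and $\Psi$).** Let $\Phi_k=\pi_{rv_1}\sigma(Q_k)$ for $k=1,2$. Put

$$\Theta=\neg\exists\,rv_1\ \Phi_1,\qquad \Psi=\forall\,rv_1\,(\Phi_1\Rightarrow\Phi_2).$$

**Procedure 3.1 (Containment).** Accept if and only if

1. $\Theta$ is $\mathcal T$-valid, or
2. $rv_1=rv_2$ and $\Psi$ is $\mathcal T$-valid.

**Procedure 3.2 (Subsumption).** Proceed in the same way, with $rv_1\subseteq rv_2$ in condition 2.

### 3.4. Corrections to the Printed Statement

These procedures and their semantics differ from [1] in three respects. In the examples, $t$ is the pattern `?x :p ?y`, and all queries use `select *`.

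**The axioms.** Validity in [1] ranges over all structures, and completeness then fails. Let $Q_1$ have the pattern $t$ `filter (?y = :a && ?y = :b)`, and let $Q_2$ have the pattern `?x :q ?y`. Then $Q_1$ is unsatisfiable, so $Q_1\sqsubseteq Q_2$. Interpret `:p`, `:a`, `:b` as $0$, interpret `:q` as $1$, and let $\beta_d=\{(0,0,0)\}$. Both $\Theta$ and $\Psi$ are false in this structure.

Making the constants distinct is not enough. Change the filter to `isliteral(?x)`, which leaves $Q_1$ unsatisfiable. Both sentences fail if $\beta_d=\{(u,\texttt{:p},u)\}$ for an element $u$ satisfying $isliteral$. The faulty step is [1, Lemma 4.2], which claims that every satisfiable sentence holds in a structure arising from a dataset.

**The error guard.** The conjunct $E_1\ne err$ is absent in [1], and soundness then fails. Take the patterns $t$ and $t$ `filter (datatype(?y) = datatype(?y))`. Without the guard, $\Psi$ is logically valid. Yet on the default graph with the single triple `:a :p :b`, only the first query has an answer.

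**Unknown graph names.** For $i\notin I_n$, the semantics of [1] evaluates `graph` $i$ $\{P_1\}$ as $[\![P_1]\!]_\varnothing$, while its translation gives $\bot$. These agree unless $P_1$ itself contains `graph`. With the single clause `from named :g`, the pattern `graph :h {graph :g {?x :p ?y}}` is satisfiable in that semantics, although $\Theta$ is logically valid.

Definition 2.4 therefore uses the W3C rule [4], which matches the translation. One may instead keep the semantics of [1] and replace this $\bot$ by $\sigma^\varnothing(P_1)$. All our proofs apply to either choice.

## 4. Correctness of the Modeling

We use two textbook facts [12]. Isomorphic structures satisfy the same sentences. A satisfiable set of sentences in a countable signature has an at most countable model (Löwenheim–Skolem).

### 4.1. Interpretations and Models

**Definition 4.1 (Dataset structure).** A *structure of* $\mathbb D$ has a universe $U\subseteq IBL\cup\{err\}$ that contains $\mathcal C$ and all terms in the triples of $\mathbb D$, and is closed under $dt$. Constants denote themselves, $datatype$ denotes $dt$, and $isliteral$ denotes $L\cap U$. Finally,

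$$\beta_d=G_d,\qquad \beta_n=\{(s,p,o,i):(s,p,o)\in G_i\}.$$

A *valuation* is a total function $\nu:VB\to U$.

Every dataset has a structure, for instance with $U=IBL\cup\{err\}$. By (D), solutions take their values in $U$ and so extend to valuations. The first lemma establishes the invariant.

**Lemma 4.1.** *Fix a query and a structure of a dataset. For every pattern $P$ occurring in the query, context $\kappa$, valuation $\nu$ and set $X$ of variables:*

*(a) $\nu\models\sigma^\kappa(P)$ if and only if $\nu$ extends a member of $[\![P]\!]_\kappa$;*

*(b) $\nu\models\pi_X\sigma^\kappa(P)$ if and only if $\nu|_X$ is compatible with a member of $[\![P]\!]_\kappa$.*

*Proof.* For a given $P$, part (a) implies part (b). Indeed, $\nu\models\pi_X\sigma^\kappa(P)$ means that some valuation extending $\nu|_X$ satisfies $\sigma^\kappa(P)$. By (a), this says that some valuation extends both $\nu|_X$ and a solution. That happens exactly when $\nu|_X$ is compatible with a solution.

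We prove (a) by induction on $P$, for all $\kappa$ and $\nu$.

- **$P$ is $s\ p\ o$.** Both sides say that $(\nu s,\nu p,\nu o)\in G_\kappa$.
- **$P$ is $P_1\,.\,P_2$.** Any two restrictions of $\nu$ are compatible. So $\nu$ extends a solution of $P$ exactly when it extends one of $P_1$ and one of $P_2$. Apply the induction hypothesis.
- **$P$ is $\{P_1\}$ or `graph` $i$ $\{P_1\}$.** Either the claim is the induction hypothesis, or both sides are false.
- **$P$ is `graph` $x$ $\{P_1\}$.** By the induction hypothesis, both sides say that for some $i\in I_n$, we have $\nu(x)=i$ and $\nu$ extends a member of $[\![P_1]\!]_{\{i\}}$.

In the remaining three cases, each side implies that $\nu$ extends some $\mu\in[\![P_1]\!]_\kappa$, or equivalently that $\nu\models\sigma_1$. We may therefore assume this. By (D), $\mu=\nu|_{var(P_1)}$, so we must show that $\nu\models\sigma^\kappa(P)$ if and only if $\mu\in[\![P]\!]_\kappa$.

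- **$P$ is $P_1$ `filter` $R$.** All variables of $R$ lie in $dom(\mu)$. So each expression in $R$ has the same value under $\mu$ and $\nu$, and this value can be $err$ only if the expression begins with `datatype`. Hence the guard is present whenever both sides of an equality are $err$. Every atom therefore has the same truth value as its translation, and so does $R$.
- **$P$ is $P_1$ `diff` $P_2$.** Every $v\in var(P_1)$ is free in $\sigma_1$. Otherwise changing $\nu(v)$ to $err$ would keep $\sigma_1$ true, and the induction hypothesis and (D) would give a solution with the value $err$. Thus $\nu|_{fv(\sigma_1)}=\mu$. By (b) for $P_2$, the conjunct $\neg\pi_{fv(\sigma_1)}\sigma_2$ says that no solution of $P_2$ is compatible with $\mu$.
- **$P$ is $P_1$ `minus` $P_2$.** By (D), $P$ has the solutions of $P_1$ if $var(P_1)\cap var(P_2)=\varnothing$, and those of $P_1$ `diff` $P_2$ otherwise. The translation makes the same distinction. ∎

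Let $Q$ be a query and $X\subseteq rv$. Every solution of its pattern is defined on $X$ and agrees there with the resulting answer. So (b) gives

$$\nu\models\pi_X\sigma(Q)\quad\text{if and only if}\quad \nu|_X\text{ extends to an answer of }Q.\tag{$*$}$$

The second lemma shows that $\mathcal T$-validity is just validity over dataset structures. In particular, $\mathcal T$ implies every axiom in this signature that holds in all of them.

**Lemma 4.2.** *A sentence is $\mathcal T$-valid if and only if it holds in every dataset structure.*

*Proof.* Dataset structures satisfy (A1)–(A4) by definition. For the converse, a sentence that is not $\mathcal T$-valid fails in an at most countable model $M$ of $\mathcal T$. It suffices to show that $M$ is isomorphic to a dataset structure.

Call $a\in M$ *literal* if it satisfies $isliteral$. By (A1) and (A2), the elements $c^M$ for $c\in\mathcal C$ are distinct, and $c^M$ is literal exactly when $c\in L$. Define an injection $\theta:M\to IL\cup\{err\}$ in three steps.

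1. Send each $c^M$ to $c$.
2. Send the remaining non-literal elements to distinct IRIs outside $\mathcal C$.
3. For each remaining element $a$, the element $datatype^M(a)$ is neither literal nor $err^M$, by (A2). It has therefore already been sent to an IRI. Send $a$ to an unused literal with that datatype. This is possible because $M$ is countable and each datatype has infinitely many literals.

Then $a$ is literal exactly when $\theta(a)\in L$. Also $\theta(datatype^M(a))=dt(\theta(a))$: this holds by (A1) in step 1, by (A2) in step 2, and by choice in step 3.

Identify $M$ with its image under $\theta$. The constants, $datatype$ and $isliteral$ now have their standard meanings. By (A3) and (A4),

$$\beta_d\subseteq I\times I\times IL,\qquad \beta_n\subseteq I\times I\times IL\times N.$$

Put $G_d=\beta_d$ and $G_i=\{(s,p,o):(s,p,o,i)\in\beta_n\}$ for $i\in N$. These graphs contain no blank nodes. They form a dataset, and $M$ is a structure of it. ∎

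The third lemma reads off the meaning of the two test formulas.

**Lemma 4.3.**

*(i) $\Theta$ is $\mathcal T$-valid if and only if $Q_1$ is unsatisfiable.*

*(ii) If $rv_1\subseteq rv_2$, then $\Psi$ is $\mathcal T$-valid if and only if $Q_1\mathrel{\dot\sqsubseteq}Q_2$.*

*Proof.* Work in a structure of a dataset $\mathbb D$, and apply $(*)$ with $X=rv_1$. We have $\nu\models\Phi_1$ exactly when $\nu|_X$ is an answer of $Q_1$, and every answer has this form. So $\Theta$ holds exactly when $Q_1$ has no answer on $\mathbb D$.

If $rv_1\subseteq rv_2$, then $(*)$ also applies to $Q_2$. So $\Psi$ holds exactly when every answer of $Q_1$ on $\mathbb D$ extends to an answer of $Q_2$. Both claims now follow from Lemma 4.2. ∎

### 4.2. Soundness

**Theorem 4.4 (Soundness).** *Let $Q_1,Q_2$ be queries with the syntax and semantics of Section 2. If Procedure 3.1 accepts, then $Q_1\sqsubseteq Q_2$. If Procedure 3.2 accepts, then $Q_1\mathrel{\dot\sqsubseteq}Q_2$.*

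*Proof.* Under condition 1, $Q_1$ has no answers by Lemma 4.3(i), so both relations hold. Under condition 2, Lemma 4.3(ii) gives subsumption, which is containment when $rv_1=rv_2$. ∎

Logical validity implies $\mathcal T$-validity, so the procedures remain sound if some or all of the axioms are omitted.

### 4.3. Completeness

**Theorem 4.5 (Completeness).** *Let $Q_1,Q_2$ be queries with the syntax and semantics of Section 2, where graphs may be infinite. If $Q_1\sqsubseteq Q_2$, then Procedure 3.1 accepts. If $Q_1\mathrel{\dot\sqsubseteq}Q_2$, then Procedure 3.2 accepts.*

*Proof.* If $Q_1$ is unsatisfiable, condition 1 holds by Lemma 4.3(i). Otherwise take an answer of $Q_1$, whose domain is $rv_1$. Under containment it is an answer of $Q_2$, so $rv_1=rv_2$. Under subsumption it extends to one, so $rv_1\subseteq rv_2$. In both cases $Q_1\mathrel{\dot\sqsubseteq}Q_2$, and Lemma 4.3(ii) gives condition 2. ∎

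This finishes the main proof. As a supplement, the canonical database of Chandra and Merlin [11] shows that joins of triple patterns need no axioms. The other two corrections do not affect such queries, so for them the statement of [1] holds as printed.

**Proposition 4.6.** *If the patterns $P_1,P_2$ of the two queries use only triple patterns, joins and braces, then Theorem 4.5 holds with logical validity in place of $\mathcal T$-validity.*

*Proof.* Assume that containment or subsumption holds and that $\Theta$ is not logically valid. Let $M,\nu$ be any structure and valuation satisfying $\sigma(Q_1)$. Choose an injection $f:var(P_1)\to I\setminus\mathcal C$. Put $h(f(x))=\nu(x)$, and $h(c)=c^M$ for $c\in\mathcal C$.

For each triple pattern $t$ of $P_1$, place $f(t)$ in $G_d$ if $\beta_d(h(f(t)))$ holds in $M$. Place it in $G_i$, for $i\in N$, if $\beta_n(h(f(t)),i^M)$ holds. On this dataset $f$ is a solution of $P_1$. So $Q_1$ is satisfiable, and the condition on $rv_1,rv_2$ follows as in Theorem 4.5.

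By subsumption, some solution $\mu$ of $P_2$ agrees with $f$ on $rv_1$. Since $h$ sends the triples of the dataset to true atoms, $h\circ\mu$ satisfies $\sigma(Q_2)$ in $M$. It agrees with $\nu$ on $rv_1$, so $\nu\models\Phi_2$. Thus $\sigma(Q_1)$ logically implies $\Phi_2$. As $fv(\Phi_2)\subseteq rv_1$, the sentence $\Psi$ is logically valid. ∎

## 5. Non-Conjunctive Queries

### 5.1. Subqueries as Graph Patterns

Let $S$ be a subquery that selects a set $Y\subseteq V$ from a pattern $P$. Following [1], its solutions in any context are the mappings $\mu|_Y$ with $\mu\in[\![P]\!]_{\kappa_0}$. Instead of eliminating $S$, we translate it directly:

$$var(S)=var(P)\cap Y,\qquad \sigma^\kappa(S)=\pi_Y\sigma^{\kappa_0}(P).$$

An enclosing pattern sees only the variables in $var(S)$. Property (D) and the inclusion $fv\subseteq var$ are preserved. The new case of Lemma 4.1(a) is part (b) for $P$, since $\nu|_Y$ is compatible with $\mu$ exactly when $\nu$ extends $\mu|_Y$. Hence Theorems 4.4 and 4.5 remain true, and from now on conjunctive patterns may contain conjunctive subqueries.

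### 5.2. Operators `union` and `optional`

The solutions of $P_1$ `union` $P_2$ are those of either operand. The solutions of $P_1$ `optional` $P_2$ are those of $P_1\,.\,P_2$ together with those of $P_1$ `diff` $P_2$. In this subsection filters may mention arbitrary variables. We use a version of the union normal form of [3].

**Lemma 5.1.** *From any pattern $P$ one can compute finitely many conjunctive patterns, its branches, such that in every dataset and context the solutions of $P$ are exactly the solutions of its branches.*

*Proof.* Rewrite `optional` by its definition and proceed by induction. A triple pattern is its own branch, and a `union` has the branches of both operands. Joins, braces, `graph` and subqueries distribute over unions.

If $P_2$ has branches $B_1,\dots,B_n$, then $P_1$ `diff` $P_2$ has the branches $(\cdots(A\ \texttt{diff}\ B_1)\cdots)\ \texttt{diff}\ B_n$, where $A$ ranges over the branches of $P_1$. The same construction works for `minus`.

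The branches of $P_1$ `filter` $R$ are $A$ `filter` $R_A$. Here $R_A$ replaces each atom having a variable outside $var(A)$ by the false atom `isliteral(i)`, for a fixed IRI $i$. By (D), each replaced atom is false under every solution of $A$. ∎

The *branches of a query* are obtained by replacing its pattern with each of its branches, keeping $dv$ and the dataset clauses. We include their constants in $\mathcal C$.

**Theorem 5.2.** *Let $Q_1$ have branches $Q_1^j$ with relevant variables $X_j$, and let $Q_2$ have branches $Q_2^k$ with relevant variables $Y_k$. Over possibly infinite graphs, $Q_1\sqsubseteq Q_2$ if and only if, for every $j$, the sentence*

$$\forall X_j\,\Big(\pi_{X_j}\sigma(Q_1^j)\Rightarrow\bigvee_{k:\ Y_k=X_j}\pi_{X_j}\sigma(Q_2^k)\Big)$$

*is $\mathcal T$-valid. The same holds for subsumption with $Y_k\supseteq X_j$ in place of $Y_k=X_j$.*

*Proof.* By (D), an answer of $Q_1^j$ can equal, or extend to, an answer of $Q_2^k$ only for the indicated $k$. By $(*)$ and Lemma 5.1, the sentence therefore holds in a structure of $\mathbb D$ exactly when every answer of $Q_1^j$ on $\mathbb D$ equals, or extends to, an answer of $Q_2$. Apply Lemma 4.2. ∎

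The test in [1, Lemma 5.1] instead asks that each branch of $Q_1$ be contained in a single branch of $Q_2$, as in the criterion of Sagiv and Yannakakis [13] for positive queries. That test is sound, by our Lemma 5.1, but it is incomplete with negation. With $t$ as in Section 3.4, the pattern $t$ is equivalent to the union of $t$ `filter (?x = ?y)` and $t$ `filter (!(?x = ?y))`, yet it is contained in neither branch.

## 6. Conclusions and Further Work

With the three corrections of Section 3.4, the SpeCS reduction is sound and complete for containment and subsumption of conjunctive queries, with projection allowed on both sides. The proof consists of an induction using total valuations and a renaming of countable models. The same two steps justify the test of Theorem 5.2 for `union`, `optional` and subqueries.

As in [1], the dataset built from a countermodel may be infinite. We do not claim completeness in general when only finite graphs are admitted. Further work could supply axioms for more built-in functions and check the argument in a proof assistant.
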